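# Changepoint Localization in High Dimensions: Segmentwise Loss Minimization Is Not Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal partitioning and its cross-fitted versions estimate changepoints by minimizing a sum of losses, each computed from one segment. We prove minimax lower bounds for this entire class, allowing each loss to be any measurable function of its segment.

Consider first one $s$-sparse change, of squared size $\Delta\ge1$, in a $p$-dimensional Gaussian mean with unrestricted baseline. If the change lies away from the ends of the sample and $n\Delta\gtrsim s\log(np)$, the minimax localization error is bounded. The best segmentwise error is $1+\min\{p/(n\Delta^2),s/\Delta\}$ up to logarithmic factors, and it can be of order $n$. We determine it up to constants in two regimes.

Next consider Gaussian linear regression with dense coefficients and $p/n$ bounded away from $1/2$ and $1$ inside $(1/2,1)$. We exhibit changes that a joint fit recovers exactly, while every segmentwise criterion has worst-case error of order $n$. This happens for an identity design covariance with a polynomially large baseline, and for an unknown, possibly ill-conditioned covariance at a fixed signal-to-noise ratio. The proofs treat loss minimization as a communication protocol between the two sides of the change.

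## 1 Introduction

Let $z_1,\dots,z_n$ be independent observations whose distribution is piecewise constant in time. A standard estimator of the changepoints is

$$
\widehat{\mathcal T}=\arg\min_{\mathcal T=(\tau_1,\dots,\tau_K)}\Big\{\sum_{k=1}^{K+1}L_{(\tau_{k-1},\tau_k]}+\gamma K\Big\},\qquad \tau_0=0,\ \tau_{K+1}=n. \tag{1}
$$

We call the loss *segmentwise* if $L_I$ is computed from $z_I=\{z_i:i\in I\}$ alone. Residual sums of squares, likelihoods, description lengths and kernel costs all have this form. Problem (1) can be solved exactly by dynamic programming (Jackson et al., 2005; Killick et al., 2012). For a univariate mean, a suitably penalized version attains the optimal detection and localization rates (Verzelen et al., 2023).

Qian et al. (2024) greatly enlarged the scope of (1). They observed that in-sample losses are unreliable for flexible learners and replaced them by cross-fitted losses. Under regularity and spacing conditions, any learner that predicts well on nearly homogeneous segments then gives consistent changepoint estimates. They left open the extension to discrepancy-based methods, which compare the two sides of a candidate change directly.

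A change is often much simpler than the models on either side of it. The segment models may then be impossible to learn even though the change is easy to locate, and accuracy conditions such as theirs fail. This could be a limitation of particular learners or proofs. A loss need not estimate anything: it could be a test statistic, or a neural network trained to make (1) succeed.

So is there always some segmentwise loss for which (1) is as accurate as the best estimator? We show that there is not.

### 1.1 Our contributions

- We show that the minimizer of any segmentwise criterion is determined by a low-entropy partition into product sets (Lemma 1). No smoothness, stability, bounded precision or computability of the loss is assumed. Two general lower bounds follow (Theorems 1 and 2).
- For a sparse change of squared size at least one in a Gaussian mean with unrestricted baseline, we find the best segmentwise localization rate up to logarithmic factors, and up to constants in two regimes (Theorem 3).
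- For Gaussian regression with dense coefficients and $p/n$ strictly between $1/2$ and $1$, we obtain the largest possible gap: exact recovery against an error of order $n$ (Theorems 4 and 5).
- When the sequence contains $K$ independent hard changes, the obstruction persists even if the loss is selected from $e^{K/16}$ candidates after all the data are seen (Corollary 1).

Table 1 lists some consequences. Each row concerns a single change in the middle half of the sample, under the conditions of Section 4.

**Table 1.** Order of the worst-case localization error.

| Model | Best estimator | Best segmentwise estimator |
|---|---|---|
| Mean, $\Delta=1$, $p=n^3$, $s\asymp n/\log n$ | $1$ | $n$ |
| Regression, identity covariance, large dense baseline | exact | $n$ |
| Regression, unknown covariance, sign reversal | exact | $n$ |
| Regression, unknown covariance, one coefficient moves by $\sqrt\Delta\le1$, low noise | exact | $n\wedge\Delta^{-1}$ |

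### 1.2 Related literature

**Simple changes in complex models.** Wang and Samworth (2018) locate a sparse mean change by estimating its direction and projecting onto it. Kaul et al. (2021) obtain the rate $1/\Delta$ by refitting. Our upper bounds for unrestricted estimators use such standard ideas and serve as benchmarks. The quantity $p/(n\Delta^2)$ also appears in likelihood-free testing without sparsity (Gerber and Polyanskiy, 2022).

In regression, Bai and Perron (2003) note that dynamic programming does not apply directly when some coefficients are shared across segments. Gao and Wang (2022) and Cho et al. (2024) give methods for dense coefficients. Gao and Wang expect strategies based on estimating each segment to be unsuccessful in their setting. Theorem 4 proves this for all segmentwise criteria when $p/n$ is bounded above $1/2$. We know of no earlier lower bound that separates this class from general estimators.

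**Communication complexity.** Our arguments adapt several tools from this area:

- rectangle partitions, and comparison of two numbers through their first differing digit (Kushilevitz and Nisan, 1997);
- information bounds for detecting a sparse difference (Bar-Yossef et al., 2004);
- the bound on the Fisher information of a quantized observation (Barnes et al., 2020);
- representations of a protocol by averages of products (Linial and Shraibman, 2009).

Klartag and Regev (2011) used the spherical Radon transform for communication lower bounds. Dagan et al. (2019) studied a hidden orthogonal vector in memory-limited regression. In our setting the statistician has no communication constraint. The constraint arises from the additive form of (1).

### 1.3 Structure and notation

Section 2 defines the class of estimators. Section 3 gives the general theory, and Section 4 applies it. Section 5 treats data-driven choice of the loss, and Section 6 concludes. All proofs are in the Supplementary Material.

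We write $\|\cdot\|$ for the Euclidean norm, and $H$, $\mathrm{KL}$ and $\mathrm{TV}$ for entropy, Kullback–Leibler divergence and total variation distance. Logarithms are natural. The constants $c,C$, and those in $\lesssim$ and $\asymp$, are absolute, except that they may depend on $\eta$ where that parameter appears.

## 2 General framework

It suffices to study one changepoint $\tau^*$. Throughout, $\tau^*\in[n/4,3n/4]$.

**Definition 1.** An estimator $\hat\tau$ is *segmentwise* if it is the smallest minimizer, over a fixed set of candidates $t$, of

$$
a_t(z_{(0,t]},\omega)+b_t(z_{(t,n]},\omega).
$$

Here $a_t,b_t$ are real measurable functions and $\omega$ is a random seed independent of the data.

The functions may use full knowledge of the model class. The definition covers in-sample, cross-fitted and recycled cross-validation losses with any learner. It also covers the alarm time of any online detector. Adding Gumbel noise shows that it covers a draw from the posterior of $\tau^*$ when the two segment parameters have independent priors.

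**Remark 1 (Unknown number of changes).** Break ties in (1) lexicographically. Let $a_t=L_{(0,t]}$, and let $b_t$ be the smallest penalized loss of a segmentation of $(t,n]$. If $\widehat{\mathcal T}$ is nonempty, its first element is the corresponding segmentwise estimator. All our lower bounds therefore apply to the Hausdorff distance between $\widehat{\mathcal T}$ and $\{\tau^*\}$, for any penalty and any minimal segment length.

For a given model class, let $r_{\rm all}$ be the smallest integer $r\ge1$ for which some estimator satisfies

$$
\mathbb P(|\hat\tau-\tau^*|<r)\ge3/4\quad\text{throughout the class}.
$$

Define $r_{\rm seg}$ in the same way using only segmentwise estimators. The value $1$ means exact recovery, and the value $n$ is always attainable.

## 3 A unified theory

### 3.1 What a segmentwise minimizer can depend on

Fix an integer $1\le w\le n/4$. Put $n_1=\lfloor(n-w)/2\rfloor$, $n_2=n-w-n_1$ and $W=\{n_1+1,\dots,n_1+w\}$. Split the data into a left block, a window and a right block:

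$$
A=z_{(0,n_1]},\qquad S=z_W,\qquad B=z_{(n_1+w,n]}.
$$

Place a prior on the segment parameters, and let $\mathbb P_\tau$ be the resulting law when $\tau^*=\tau$. We bound the average success probability

$$
\mathrm{succ}(r)=\frac1w\sum_{\tau\in W}\mathbb P_\tau(|\hat\tau-\tau|<r).
$$

We may fix the seed. Let $\tilde\tau$ be the smallest minimizer among the candidates in $W$, or a constant if there are none. Put $E_\tau=\{|\tilde\tau-\tau|<r\}$. Since $\hat\tau=\tilde\tau$ whenever $\hat\tau\in W$,

$$
\mathrm{succ}(r)\le\frac{2r}w+\frac1w\sum_{\tau\in W}\mathbb P_\tau(E_\tau),\qquad \sum_{\tau\in W}1_{E_\tau}\le2r. \tag{2}
$$

Append $w$ independent uniform variables to $A$. A *rectangle* is an event $\{A\in\mathcal A,\ B\in\mathcal B\}$, with left side $\mathcal A$ and right side $\mathcal B$.

**Lemma 1.** *Fix $S$ and a reference law $\nu$ for $A$. There is a countable family of disjoint rectangles $R$, each carrying a type $\mathbf d(R)\in\{1,2,\dots\}^w$, with the following properties.*

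*(a) $\tilde\tau$ is constant on each rectangle.*

*(b) Distinct rectangles of the same type have disjoint left sides and disjoint right sides.*

*(c) Let $A\sim\lambda$ and $B\sim\lambda'$ be independent, with $\mathcal K=\mathrm{KL}(\lambda\|\nu)<\infty$. Then $(A,B)$ lies almost surely in some rectangle $R$, and*

$$
\mathbb E\|\mathbf d(R)\|_1\le2\mathcal K+4w,\qquad H(R)\le2w\log(11+6\mathcal K/w).
$$

The losses are real numbers and may encode whole segments. Even so, a minimizer that lands in a window of length $w$ uses only about $w$ bits from outside that window, up to a logarithmic factor. A more accurate estimator thus has less information with which to compare the two sides.

### 3.2 Smooth models

**Condition 1 (Exponential family).** The observations have law $P_\theta$ before the change and $P_{\theta+\delta}$ after it. Here $dP_u=e^{u^\top z-\psi(u)}dP_0$ for $u\in\mathbb R^p$, and $\nabla^2\psi\preceq I$. Under the prior, $\delta$ is bounded and $\mathbb E\|\theta\|^2<\infty$.

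Let $u_h=\theta+h\delta$ and $\bar H(u)=2w\log(11+3n\|u\|^2)$. Let $\varepsilon_0$ be the largest total variation distance, over $\tau\in W$, between the law of $(\theta,S)$ under $\mathbb P_\tau$ and its law when no change occurs. With suprema over $\tau\in W$ and $h\in[0,1]$, define

$$
\varepsilon_1=n\sup\mathbb E_\tau\big\|\mathbb E_\tau(\delta\mid u_h,S)\big\|^2,\qquad
\varepsilon_2=n\sup\mathbb E_\tau\big\{\bar H(u_h)\,\|\mathrm{Cov}_\tau(\delta\mid u_h,S)\|_{\rm op}\big\}.
$$

**Theorem 1.** *Under Condition 1, every segmentwise estimator satisfies*

$$
\mathrm{succ}(r)\le4r/w+\varepsilon_0+\sqrt{\varepsilon_1}+12\varepsilon_1+24\varepsilon_2.
$$

If the window reveals little about an isotropic change, the operator norm in $\varepsilon_2$ is about $\|\delta\|^2/p$. The ambient dimension then enters the bound however structured the change may be.

### 3.3 Models about which one segment reveals little

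Now let $\vartheta$ denote the segment parameters in an arbitrary model. Let $\Pi_{\tau,S}$ be their posterior given $S$ under $\mathbb P_\tau$.

**Condition 2 (Weak leakage).** There is $\chi>0$ such that the following holds for each $\tau\in W$, almost every $S$, and every $[0,1]$-valued function $\phi$ of $A$ alone or of $B$ alone. If $f(\vartheta)=\mathbb E(\phi\mid\vartheta)$ and $\bar f=\int f\,d\Pi_{\tau,S}>0$, then

$$
\int(f/\bar f)\log(f/\bar f)\,d\Pi_{\tau,S}\le\chi\log(1/\bar f).
$$

Let $\widetilde{\mathbb P}_\tau$ have the same marginals for $(A,S)$ and $(B,S)$ as $\mathbb P_\tau$, but make $A$ and $B$ independent given $S$.

**Theorem 2.** *Under Condition 2, the laws of $(S,\tilde\tau)$ under $\mathbb P_\tau$ and $\widetilde{\mathbb P}_\tau$ differ by at most $\sqrt{5\chi w}$ in total variation.*

For $w\ll1/\chi$, the criterion therefore behaves as if the two outer blocks were unrelated given the window.

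## 4 Applications

### 4.1 Sparse changes in a high-dimensional mean

Write $\ell=\log(np)$.

**Condition 3 (Mean model).** The observations are $N(\theta,I_p)$ before the change and $N(\theta+\delta,I_p)$ after it. The baseline $\theta\in\mathbb R^p$ is unrestricted. The vector $\delta$ has at most $s\le p$ nonzero entries, and $\|\delta\|^2\ge\Delta$. Moreover, $n\ge16$ and $n\Delta\ge C_0s\ell$ for a sufficiently large absolute constant $C_0$.

**Theorem 3.** *Under Condition 3, $r_{\rm all}\asymp1+1/\Delta$, whereas*

$$
1+\frac1\Delta+\min\Big\{\frac p{n\Delta(\Delta+\ell)},\frac s{\ell\Delta}\Big\}\ \lesssim\ r_{\rm seg}\ \lesssim\ 1+\frac1\Delta+\min\Big\{\frac p{n\Delta^2},\frac{s\ell}\Delta\Big\}. \tag{3}
$$

*The rate is determined up to constants in two regimes.*

*(a) If $\Delta\ge\ell$ and $p\le n\Delta s/\ell$, then $r_{\rm seg}\asymp1+p/(n\Delta^2)$.*

*(b) If $p\ge\{ns(1+\Delta)\}^{1+\eta}$ for a fixed $\eta>0$, then $r_{\rm seg}\asymp1+s\ell/\Delta$.*

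In regime (a), out-of-sample squared loss with sample means is optimal among segmentwise criteria. No learner improves the order by exploiting sparsity. In regime (b), an online detector is optimal, so seeing the future does not improve the order. Taking $\Delta=1$, $p=n^3$ and $s=\lfloor n/(C_0\ell)\rfloor$ in (b) gives the first row of Table 1.

The theorem also gives a partial converse to the conditions of Qian et al. (2024). For sample means with $\Delta=1$, their spacing condition requires $n\gtrsim p$. Suppose that $s/\ell\to\infty$. By (3), some segmentwise criterion has bounded error if $p=O(n)$, and none does if $p/(n\ell)\to\infty$. Up to a logarithm, bounded segmentwise error thus requires enough data to learn the segments. Unrestricted estimators have no such requirement.

### 4.2 Linear regression with dense coefficients

**Condition 4 (Regression model).** We observe $z_i=(x_i,y_i)$ with $y_i=x_i^\top\beta_i+\epsilon_i$. The variables $x_i\sim N(0,\Sigma)$ and $\epsilon_i\sim N(0,\sigma^2)$ are all independent, with $\Sigma\succ0$ and $\sigma>0$. Before the change, $\beta_i=\beta$ is unknown. For a fixed $\eta\in(0,1/4)$,

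$$
(1/2+\eta)n\le p\le(1-\eta)n,
$$

and $n$ is sufficiently large in terms of $\eta$.

In this range, each half of the sample can be interpolated but the whole sample cannot. We begin with the isotropic design of Gao and Wang (2022).

**Theorem 4.** *Suppose that Condition 4 holds with $\Sigma=I_p$ and $\sigma=1$. Let the coefficient change to $\beta+\delta$, where $\delta$ is any known vector with $\Delta=\|\delta\|^2\in[C_\eta,n]$. Over the class $\|\beta\|^2\le n^3\Delta$,*

$$
r_{\rm all}=1,\qquad r_{\rm seg}\asymp n.
$$

Here $C_\eta$ is a sufficiently large constant. Knowing $\delta$ only strengthens the lower bound, which therefore also holds for unknown sparse changes with unrestricted $\beta$.

The baseline in Theorem 4 is large relative to the change. This is unnecessary when the covariance is unknown.

**Theorem 5.** *Suppose that Condition 4 holds, and let $(\Sigma,\beta)$ range over all pairs with $\Sigma_{11}\in[1/2,1]$ and $\beta^\top\Sigma\beta\in[1/2,1]$. There is $c_\eta\in(0,1]$ such that the following hold.*

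*(a) If the coefficient changes to $-\beta$ and $\sigma^2\le c_\eta$, then $r_{\rm all}=1$ and $r_{\rm seg}\asymp n$.*

*(b) If it changes to $\beta+\sqrt\Delta\,e_1$ for a known $\Delta\in(0,1]$, and $\sigma^2\le c_\eta\Delta$, then $r_{\rm all}=1$ and $r_{\rm seg}\asymp n\wedge\Delta^{-1}$.*

Part (a) concerns a complete reversal of the regression function at a fixed signal-to-noise ratio. In part (b), segmentwise criteria perform as though the entire response variance were noise. The hard covariances have one small eigenvalue, typically of order $1/p$, and all other eigenvalues equal to one.

## 5 Extension to data-driven losses

In practice, a penalty, a tuning parameter or a centering vector may be chosen from the whole sequence. With one change, this can take a method outside Definition 1. With many changes, a limited amount of shared information does not remove the obstruction.

Let $\Pi$ be a prior on the parameters and on $\tau^*$ under which every segmentwise estimator has $\mathbb P(|\hat\tau-\tau^*|<r)\le1/4$. The proofs of Theorems 3–5 supply such priors. In particular, they allow $r\asymp n$ in the first three rows of Table 1.

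Concatenate $K$ independent blocks of length $n$ drawn under $\Pi$. Say that a segmentation *resolves* a block if it has boundaries at both ends of the block and exactly one changepoint inside, at distance less than $r$ from the truth.

**Corollary 1.** *Fix at most $e^{K/16}$ criteria of the form (1) with segmentwise losses. With probability at least $1-e^{-K/16}$, each of them resolves fewer than $K/2$ blocks. The same therefore holds for any data-driven choice among them.*

For example, centering by a data-dependent vector stored with $b$ bits per coordinate is covered once $K\ge16bp$.

## 6 Concluding remarks

Cross-fitting removes the bias of in-sample evaluation. The obstruction found here has a different cause: each loss sees only one side of the change. All the estimators that overcome it in this paper learn from both sides jointly. The extension to discrepancy-based methods proposed by Qian et al. (2024) would therefore increase what the framework can achieve.

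Our results concern localization, and not testing for the existence of a change. Apart from Corollary 1, they do not cover losses that use data outside the segment, such as a classifier trained to separate a segment from the rest.

The bounds in (3) differ by at most a factor of order $\ell^2$ when $\Delta\ge1$. The gap can be larger for small $\Delta$ outside regime (b). Closing it, and finding the smallest baseline for which Theorem 4 holds, remain open.

# Supplementary Material

## S1 Proofs of the general theory

### S1.1 Proof of Lemma 1

*Construction.* Scan the candidates in $W$ in increasing order, keeping a current leader and a current rectangle $\mathcal A\times\mathcal B$. The initial rectangle is the whole space. Given $S$, the leader $l$ survives against the next candidate $k$ exactly when

$$
\varphi(A):=a_l-a_k\ \le\ b_k-b_l=:\varphi'(B).
$$

Let $F$ be the distribution function of $\varphi$ under $\nu(\cdot\mid\mathcal A)$. With a fresh appended uniform variable $\zeta$, put

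$$
U=F(\varphi-)+\zeta\{F(\varphi)-F(\varphi-)\},\qquad V=F(\varphi').
$$

Then $U$ is uniform under $\nu(\cdot\mid\mathcal A)$. Moreover, $\varphi\le\varphi'$ implies $U\le V$, and $\varphi>\varphi'$ implies $U\ge V$. So the order of $U$ and $V$ decides the comparison whenever they differ.

Let $D\ge1$ be the first level at which $U$ and $V$ lie in different dyadic subintervals of $[0,1]$. These two intervals are siblings. Specifying them gives a subrectangle on which the comparison is decided. Discard subrectangles with a $\nu$-null left side and continue the scan.

The type of a final rectangle is its sequence of depths $D$, padded with ones. The construction is jointly measurable in $S$, and it proves (a).

*Proof of (b).* Given the depths, either of the two sibling intervals determines the other. Hence $A$ alone, or $B$ alone, determines the whole chain of subrectangles.

*Proof of (c).* Under $\nu\otimes\lambda'$, each depth has conditional law $\mathbb P(D=j)=2^{-j}$ given the current rectangle. So the rectangles cover almost every point. This remains true under $\lambda\otimes\lambda'$ by absolute continuity.

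Since $\sum_{j\ge1}2^{-j}e^{j/2}<5$, the variational inequality for KL gives, under $\lambda\otimes\lambda'$,

$$
\tfrac12\mathbb E\|\mathbf d\|_1\le\mathcal K+w\log5\le\mathcal K+2w.
$$

A positive integer variable with mean $m$ has entropy at most $\log(em)$. By subadditivity and concavity, $H(\mathbf d)\le w\log(11+6\mathcal K/w)$.

Let $\pi_R=\lambda(\mathcal A_R)\lambda'(\mathcal B_R)$, and consider one type, of total probability $P$. By (b) and Cauchy–Schwarz, $\sum\sqrt{\pi_R}\le1$ over that type. Jensen's inequality gives

$$
\sum\pi_R\log\frac1{\pi_R}\le2P\log\frac{\sum\sqrt{\pi_R}}P\le2P\log\frac1P.
$$

Summing over types yields $H(R)\le2H(\mathbf d)$. ∎

### S1.2 Proof of Theorem 1

The next lemma compares the probability of a rectangle when the two sides have different parameters with quantities evaluated at a common parameter.

**Lemma S1.** *Let $f,g$ be positive $C^1$ functions on $[0,1]$. Put $\pi=fg$, $\alpha_1=f'/f$, $\alpha_2=g'/g$ and $\mathcal E=\int_0^1\pi(\alpha_1^2+\alpha_2^2)$. Then*

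$$
f(0)g(1)\ge\pi(0)+\int_0^1\pi\alpha_2-12\mathcal E.
$$

*Proof.* Let $\rho=\sqrt\pi$. Since $\rho'=\rho(\alpha_1+\alpha_2)/2$, we have $|\rho-\rho(0)|\le\sqrt{\mathcal E/2}$. Also $\int\pi|\alpha_2|\le\sqrt{\mathcal E}\max\rho$.

If $\pi(0)\le8\mathcal E$, then $\max\rho\le4\sqrt{\mathcal E}$, and the right side of the claim is nonpositive.

Otherwise $\rho/\rho(0)\in[3/4,5/4]$, so $\int|\alpha_1|\le4\sqrt{\mathcal E}/\{3\rho(0)\}<1/2$. Hence $|1-f(0)/f|\le8\sqrt{\mathcal E}/\{3\rho(0)\}$, and

$$
\pi(0)+\int\pi\alpha_2-f(0)g(1)=\int\{1-f(0)/f\}\,\pi\alpha_2\le\tfrac{10}3\mathcal E.\qquad∎
$$

Fix $S$ and apply Lemma 1 with $\nu=P_0^{n_1}$. All the laws $P_u$ are equivalent, so null rectangles may be dropped. Write $f_R(u)=P_u^{n_1}(\mathcal A_R)$, $g_R(u)=P_u^{n_2}(\mathcal B_R)$ and $\pi_R=f_Rg_R$. Since $\mathrm{KL}(P_u\|P_0)\le\|u\|^2/2$, the entropy of $(\pi_R(u))_R$ is at most $\bar H(u)$.

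Let $\xi_A,\xi_B$ be the scores of the two blocks at $u$. Then

$$
m_R:=\nabla\log f_R=\mathbb E_u(\xi_A\mid R),\qquad m_R':=\nabla\log g_R=\mathbb E_u(\xi_B\mid R).
$$

By Jensen's inequality and Condition 1, $f_Re^{v^\top m_R}\le\mathbb E_ue^{v^\top\xi_A}\le e^{n\|v\|^2/2}$ for all $v$. Thus $\|m_R\|^2\le2n\log(1/f_R)$, and likewise for $m_R'$. With the law of total variance, the matrix $J(u)=\sum_R\pi_R(m_Rm_R^\top+m_R'm_R'^\top)$ therefore satisfies

$$
J(u)\preceq nI,\qquad\operatorname{tr}J(u)\le2n\bar H(u). \tag{S1}
$$

Apply Lemma S1 to $f_R(u_h)$ and $g_R(u_h)$, and sum over the rectangles contained in $E_\tau^c$. The sums converge absolutely by (S1). Write $P_{u,u'}$ for the law of $(A,B)$ with parameters $u,u'$. Put $q(u)=\mathbb E_u(1_{E_\tau^c}\xi_B)$, so that $\|q(u)\|\le\sqrt n$. We obtain

$$
P_{\theta,\theta+\delta}(E_\tau)\le P_{\theta,\theta}(E_\tau)-\int_0^1\delta^\top q(u_h)\,dh+12\int_0^1\delta^\top J(u_h)\delta\,dh.
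$$

Now take expectations over $(\theta,\delta,S)$ under $\mathbb P_\tau$, and average over $\tau$.

- The first term contributes at most $2r/w+\varepsilon_0$, by (2).
- The vector $q(u_h)$ is a function of $(u_h,S)$, so the second term contributes at most $\sqrt{\varepsilon_1}$.
- For the third term, (S1) gives

$$
\mathbb E_\tau\{\delta^\top J(u_h)\delta\mid u_h,S\}\le n\|\mathbb E_\tau(\delta\mid u_h,S)\|^2+2n\bar H(u_h)\|\mathrm{Cov}_\tau(\delta\mid u_h,S)\|_{\rm op}.
$$

Combining these bounds with (2) proves the theorem. ∎

### S1.3 Proof of Theorem 2

Condition on $S$, and apply Lemma 1 with $\nu$ equal to the conditional law of $A$. Under $\widetilde{\mathbb P}_\tau$, the rectangle has entropy at most $2w\log11\le5w$.

For a rectangle $R$, let $f,g$ be the probabilities of its sides given $\vartheta$. Put $\tilde\pi_R=\bar f\bar g$, and suppose that it is positive. For $x,y\ge0$ we have $xy\ge1-(1-x)_+-(1-y)_+$. Pinsker's inequality and Condition 2 give

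$$
\int(1-f/\bar f)_+\,d\Pi_{\tau,S}\le\sqrt{(\chi/2)\log(1/\bar f)},
$$

and similarly for $g$. Hence

$$
\mathbb P_\tau(R\mid S)=\int fg\,d\Pi_{\tau,S}\ge\tilde\pi_R\Big\{1-\sqrt{\chi\log(1/\tilde\pi_R)}\Big\}.
$$

Sum over the rectangles on which $\tilde\tau$ lies in a given set, which may depend on $S$. By Jensen's inequality, the total deficit is at most $\sqrt{5\chi w}$. Averaging over $S$ completes the proof. ∎

## S2 Proof of Theorem 3

### S2.1 Segmentwise lower bounds

For a small constant $c$, take

$$
w=\Big\lfloor c\min\Big\{\frac p{n\Delta(\Delta+\ell)},\frac s{\ell\Delta}\Big\}\Big\rfloor\ \text{ for (3)},\qquad w=\lfloor cs\ell/\Delta\rfloor\ \text{ for (b)}.
$$

We show that $r_{\rm seg}\gtrsim w$, and may assume that $w\ge40$. Then $w\le n/4$, $\Delta\le s\ell$ and $p\ge2s$.

*The prior.* Let $\theta\sim N(0,I_p/w)$. Form $s$ disjoint groups of $G=\lfloor p/s\rfloor\ge\max\{2,p/(2s)\}$ coordinates. Independently in each group, choose one coordinate uniformly and give it the value $\pm\alpha$ with a uniform sign, where $\alpha=\sqrt{\Delta/s}$. All other entries of $\delta$ are zero.

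Fix $\tau$ and $h$, and write $u=u_h$. Given $\delta$, the vectors $(\sqrt w\,u_j,(z_{ij}-u_j)_{i\in W})$ are independent across $j$. Their laws are $N(\delta_jv,I)$, where

$$
v=\big(\sqrt w\,h,\ (1\{i>\tau\}-h)_{i\in W}\big),\qquad\|v\|^2\le2w.
$$

So $(u,S)$ is equivalent, for inference on $\delta$, to independent observations $Y_j\sim N(\|v\|\delta_j,1)$. Put $\kappa_0=\alpha\|v\|$ and $\kappa^2=2w\Delta/s\ge\kappa_0^2$.

*Posterior weights.* Let $L_{j\pm}=\exp(\pm\kappa_0Y_j-\kappa_0^2/2)$, and let $\bar L$ be their average within a group. This average is the likelihood ratio of the group against $\delta=0$. The posterior probability of $\delta_j=\pm\alpha$ is $q_{j\pm}=L_{j\pm}/(2G\bar L)$.

Let $\mathbb E_0$ denote expectation under $\delta=0$, and let $\bar L_{-j}$ be the group average without coordinate $j$. Then $\bar L\ge\bar L_{-j}/2$, and $\bar L_{-j}$ is independent of $L_{j\pm}$ under $\delta=0$. For $k\ge2$, both $\mathbb E_0L_{j\pm}^k$ and $\mathbb E_0\bar L_{-j}^{1-k}$ are at most $e^{k(k-1)\kappa^2/2}$, the latter by Jensen's inequality. Also $\mathbb E_0(L_{j+}-L_{j-})^2\le4\kappa^2e^{\kappa^2}$. Changing measure gives

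$$
\mathbb E_\tau q_{j\pm}^k\le\tfrac12G^{-k}e^{k(k-1)\kappa^2},\qquad\mathbb E_\tau(q_{j+}-q_{j-})^2\le2\kappa^2e^{2\kappa^2}/G^2. \tag{S2}
$$

*The three error terms.* The second bound in (S2) yields

$$
\varepsilon_1\le8nw\Delta^2e^{2\kappa^2}/p.
$$

The groups are independent under the posterior, and the second-moment matrix within a group is diagonal. So $\|\mathrm{Cov}_\tau(\delta\mid u,S)\|_{\rm op}\le2\alpha^2\max q_{j\pm}$. By (S2), this maximum has $L^2$ norm at most $p^{1/k}e^{k\kappa^2}/G$. Since $\mathbb E\|u\|^2\le p+\Delta$, the $L^2$ norm of $\bar H(u)$ is $O(w\ell)$. Therefore

$$
\varepsilon_2\lesssim nw\ell\Delta\,p^{1/k-1}e^{k\kappa^2}.
$$

At $h=0$, the chi-squared divergence of $(\theta,S)$ from its law under no change is

$$
\{1+(\cosh\kappa_0^2-1)/G\}^s-1\le\exp(4nw\Delta^2e^{\kappa^2}/p)-1,
$$

where we used $s\le n\Delta$. This controls $\varepsilon_0$.

*Conclusion.* The error terms in Theorem 1 sum to at most $1/10$ as soon as

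$$
\Xi=nw\Delta(\Delta+\ell)\,p^{1/k-1}e^{2kw\Delta/s}
$$

is below a small absolute constant for some $k\ge2$.

For (3), take $k=\ell$. Then $\Xi\le ce^{1+2c}$.

For (b), put $\zeta=\eta/(1+\eta)$, and take $k=4/\zeta$ and $c\le\zeta^2/64$. Here $\ell\le2\log p$ and $ns(1+\Delta)\le p^{1-\zeta}$. Hence $\Xi\le4c(\log p)^2p^{-\zeta/2}\le C_\eta c$.

In both cases a small $c$ gives $\mathrm{succ}(\lfloor w/40\rfloor)\le1/5$, so $r_{\rm seg}\gtrsim w$.

Finally, two changepoints at distance $2r$, with the same means and $\|\delta\|^2=\Delta$, give laws at KL divergence $r\Delta$. Pinsker's inequality shows that $r_{\rm seg}\ge r_{\rm all}\gtrsim1+1/\Delta$.

### S2.2 Upper bounds

*Out-of-sample squared loss.* Let $N=\lfloor n/4\rfloor$. Let $\hat\theta_1,\hat\theta_2$ be the means of the first and last $N$ observations, and let $\xi_1,\xi_2$ be their errors. Minimize over $N\le t\le n-N$ the segmentwise criterion

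$$
\sum_{N<i\le t}\|z_i-\hat\theta_1\|^2+\sum_{t<i\le n-N}\|z_i-\hat\theta_2\|^2. \tag{S3}
$$

Put $D=\|\delta\|^2$ and

$$
Q=\big|\|\xi_1\|^2-\|\xi_2\|^2\big|+2|\delta^\top\xi_1|+2|\delta^\top\xi_2|.
$$

Then $\mathbb EQ\le2\sqrt p/N+4\sqrt{D/N}$. If $N\Delta\ge C\sqrt p$, it follows that $Q\le D/2$ with probability at least $0.95$.

Condition on the two fitted means, and suppose that $Q\le D/2$. The increments of (S3) are independent, with variance at most $4\|\hat\theta_2-\hat\theta_1\|^2$. Their means are at most $-D/2$ before the change and at least $D/2$ after it. The Hájek–Rényi inequality bounds the conditional probability of $|\hat\tau-\tau^*|\ge r$ by $64\|\hat\theta_2-\hat\theta_1\|^2/(D^2r)$.

Since $\mathbb E\|\hat\theta_2-\hat\theta_1\|^2\le D+2p/N$, the estimator succeeds with probability at least $0.9$ for some

$$
r\lesssim1+1/\Delta+p/(n\Delta^2).
$$

If $N\Delta<C\sqrt p$, this bound is at least of order $n$ and holds trivially. For $p=1$, the argument needs only variances at most one, and not normality.

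*An online detector.* Let $m=\lceil Cs\ell/\Delta\rceil$, which is less than $N$ when $C_0$ is large. Let $T$ be the first $t>N$ at which the mean of $z_{(t-m,t]}$ differs from $\hat\theta_1$ by more than $\sqrt{\Delta/s}/2$ in some coordinate. Cap $T$ at $n-1$.

With probability at least $3/4$, all the noise averages involved are below $\sqrt{\Delta/s}/4$ in absolute value. Since $\|\delta\|_\infty\ge\sqrt{\Delta/s}$, we then have $\tau^*<T\le\tau^*+m$. The choice $a_t=-1\{T=t\}$, $b_t=0$ makes $T$ segmentwise. This completes (3), (a) and (b).

*An unrestricted estimator.* Hard-threshold the difference between the means of the last and first $\lfloor n/8\rfloor$ observations at level $C\sqrt{\ell/n}$. With probability at least $0.9$, the result satisfies $\|\hat\delta-\delta\|^2\le C's\ell/n\le D/4$.

Projecting the remaining data onto $\hat\delta/\|\hat\delta\|$ then gives a univariate problem with squared jump at least $3D/4$. Apply (S3) to it with $N=\lfloor n/8\rfloor$. This proves $r_{\rm all}\lesssim1+1/\Delta$. ∎

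## S3 Proofs for linear regression

### S3.1 Exact recovery in Theorems 4 and 5

Minimize the residual sum of squares over $t\in[n/4,3n/4]$ and one common $\beta$, using the known form of the change.

Let $X$ be the design matrix, and let $M$ project onto the orthogonal complement of its column space. Put $\mu=X\delta$ for an additive change $\delta$, and $\mu=2X\beta$ for a sign reversal. The entries of $\mu$ are independent $N(0,\varsigma^2)$, and our assumptions make $\varsigma^2/\sigma^2$ sufficiently large.

Let $J$ be the set of $j=|t-\tau^*|$ indices between $t$ and $\tau^*$. Let $\mu_J$ equal $\mu$ on $J$ and zero elsewhere. The true mean vector is at distance $d_t=\|M\mu_J\|$ from the affine model indexed by $t$. The direction space of that model is contained in the sum of the true direction space and $\mathbb R^J$. Hence, given $X$,

$$
\mathrm{RSS}_t-\mathrm{RSS}_{\tau^*}\ge d_t^2+2d_t\sigma Z-\sigma^2V,
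$$

where $Z$ is standard normal and $V$ is chi-squared with at most $j$ degrees of freedom.

If the left side is nonpositive, then $d_t^2\le\sigma^2(4Z^2+2V)$. By the Markov and Cauchy–Schwarz inequalities, this has conditional probability at most $2^je^{-d_t^2/(32\sigma^2)}$.

Given $\mu$, the matrix $M$ projects onto a uniformly distributed $(n-p)$-dimensional subspace of $\mu^\perp$. The projection of $\mu_J$ onto $\mu^\perp$ has squared norm $\|\mu_J\|^2(1-\|\mu_J\|^2/\|\mu\|^2)$.

With probability $1-o(1)$, uniformly in $t$, we have $\|\mu_J\|^2\le3\|\mu\|^2/4$, and the random projection keeps at least a fraction $\eta/2$ of the squared norm. Then $d_t^2\ge\eta\|\mu_J\|^2/8$. The total error probability is therefore at most

$$
o(1)+2\sum_{j\ge1}2^j\{1+\eta\varsigma^2/(128\sigma^2)\}^{-j/2}\le1/4.\qquad∎
$$

### S3.2 The lower bound in Theorem 4

We show that, after truncation, the probability of a given outcome is a very smooth function of the size of the change. The smoothing comes from averaging over the design, as in Kaufman's (1968) proof of the projection theorem. Let $\gamma_d$ denote the standard Gaussian density on $\mathbb R^d$.

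**Lemma S2.** *Let a random element $\Omega$ determine an $m\times d$ standard Gaussian matrix $Z$ and a vector $u\in\mathbb R^m$, where $m\le n$. Suppose that $|\phi(\Omega,v)|\le1\{\|v\|\le n,\ \|u\|\le U\}$, and put $f_t(b)=\mathbb E\phi(\Omega,Zb+tu)$. If $d\ge m+2k+5$, then $t\mapsto f_t$ is $C^k$ as a map from $\mathbb R$ into $L^2(\gamma_d)$, and*

$$
\|\partial_t^jf_t\|_{L^2(\gamma_d)}\le e^nU^j\qquad(0\le j\le k).
$$

*Proof.* Fix $h$ with $\|h\|_{L^2(\gamma_d)}\le1$, and let $\Psi$ be the Fourier transform of $h\gamma_d$. The image of $h\gamma_d$ under $Z$ almost surely has a square-integrable density, with transform $\Psi(Z^\top\xi)$. By Plancherel's identity,

$$
\langle h,f_t\rangle_{L^2(\gamma_d)}=(2\pi)^{-m}\,\mathbb E\int\hat\phi(\Omega,\xi)\,e^{it\xi^\top u}\,\overline{\Psi(Z^\top\xi)}\,d\xi.
$$

We have $|\Psi|\le1$ and $\int|\Psi|^2\le(2\pi)^{d/2}$. Since $Z^\top\xi\sim N(0,\|\xi\|^2I_d)$,

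$$
\mathbb E|\Psi(Z^\top\xi)|^2\le\min\{1,\|\xi\|^{-d}\}.
$$

Let $V_m\le(2\pi e/m)^{m/2}$ be the volume of the unit ball in $\mathbb R^m$. For $j\le k+2$,

$$
\int\|\xi\|^{2j}\,\mathbb E|\Psi(Z^\top\xi)|^2d\xi\le(m+1)V_m,\qquad\int|\hat\phi|^2d\xi\le(2\pi n)^mV_m.
$$

By Cauchy–Schwarz, we may differentiate under the integral. The $j$th derivative is at most

$$
U^j\sqrt{m+1}\,(en/m)^{m/2}\le e^nU^j
$$

in absolute value. These bounds are uniform in $h$ through order $k+2$, so Taylor's formula gives $C^k$ smoothness in norm. ∎

Take $w=\lfloor\eta n/8\rfloor$ and $\beta\sim N(0,\Lambda^2I_p)$, with $\Lambda^2=n^2\Delta/2$. This prior gives the class probability $1-o(1)$. Subscripts $A,W,B$ denote the rows in the three blocks. All $o(1)$ terms below are uniform in $\tau$ and in the criterion.

*Step 1: Moving the change out of the window.* Fix $\tau\in W$. Let $\mathbf e$ be the minimum-norm solution of

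$$
x_i^\top\mathbf e=x_i^\top\delta\,1\{i>\tau\},\qquad i\in W.
$$

Since $w/p\le1/16$, the condition number of $X_W$ is at most $2$ with probability $1-o(1)$. On that event, $\|\mathbf e\|\le2\sqrt\Delta$.

For $t\in\mathbb R$, let $\mathbb Q_t$ be the law under which the three blocks have coefficients

$$
\beta-t\mathbf e,\qquad\beta,\qquad\beta+t(\delta-\mathbf e).
$$

The law $\mathbb Q_0$ does not depend on $\tau$. Replacing $\beta$ by $\beta+\mathbf e$ turns $\mathbb Q_1$ into $\mathbb P_\tau$. Therefore

$$
\mathrm{TV}(\mathbb Q_1,\mathbb P_\tau)\le\mathbb E\min\{1,\|\mathbf e\|/\Lambda\}=o(1).
$$

*Step 2: Truncation.* Apply Lemma 1 with a reference law under which $X_A$ is standard Gaussian and $y_A\sim N(0,p\Lambda^2I)$ independently. Under $\mathbb Q_0$, the outer blocks are independent given $(\beta,S)$. The expected divergence of the left block from the reference is $O(n\log n)$.

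Hence $\|\mathbf d(R)\|_1\le T:=\lceil n\log^2n\rceil$ with $\mathbb Q_0$-probability $1-o(1)$. There are $\binom Tw\le(eT/w)^w$ such types.

Condition on $(X_W,X_W\beta,\epsilon_W)$, which fixes $S$ and $\mathbf e$. Write $\beta=\beta_0+\Lambda Nb$. Here $\beta_0$ is fixed, the columns of $N$ are an orthonormal basis of $\ker X_W$, and $b\sim\gamma_d$ with $d=p-w$. Under $\mathbb Q_t$,

$$
y_A=X_A\beta_0+\epsilon_A+\Lambda v_A,\qquad v_A=X_ANb+tu_A,\qquad u_A=-X_A\mathbf e/\Lambda.
$$

The same holds for $B$ with $u_B=X_B(\delta-\mathbf e)/\Lambda$.

Put $U=3\sqrt{n\Delta}/\Lambda=3\sqrt{2/n}$. Let $F(t)$ be the conditional $\mathbb Q_t$-probability that all of the following occur:

- the data lie in a rectangle contained in $E_\tau^c$ with $\|\mathbf d(R)\|_1\le T$;
- $\|v_A\|\le n$ and $\|v_B\|\le n$;
- $\|u_A\|\le U$ and $\|u_B\|\le U$.

At $t=0$, the norm constraints hold with probability $1-o(1)$, by chi-squared concentration. Consequently

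$$
\mathbb EF(0)\ge\mathbb Q_0(E_\tau^c)-o(1),\qquad\mathbb EF(1)\le\mathbb Q_1(E_\tau^c). \tag{S4}
$$

*Step 3: Smoothness.* Attach independent uniform signs $s_R$ to the selected rectangles of one type. The indicator of their union is

$$
\mathbb E_s\Big[\Big(\sum_Rs_R1_{\mathcal A_R}\Big)\Big(\sum_Rs_R1_{\mathcal B_R}\Big)\Big].
$$

By Lemma 1(b), both factors are bounded by one in absolute value. So $F$ is a sum of at most $(eT/w)^w$ averages of functions $\langle f_t,g_t\rangle_{L^2(\gamma_d)}$, with $f_t$ and $g_t$ as in Lemma S2.

For large $n$ we have $d-\max(n_1,n_2)\ge2w+5$, so that lemma applies with $k=w$. Leibniz's rule gives

$$
\|F^{(w)}\|_\infty\le(eT/w)^w\,e^{2n}\,(2U)^w.
$$

The Landau–Kolmogorov inequality on $\mathbb R$ (Kolmogorov, 1939) states that

$$
\|F'\|_\infty\le(\pi/2)\,\|F\|_\infty^{1-1/w}\,\|F^{(w)}\|_\infty^{1/w}.
$$

Since $0\le F\le1$ and $w\asymp n$, we obtain $\|F'\|_\infty\le C_\eta n^{-1/2}\log^2n=o(1)$.

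By (S4) and Step 1, $\mathbb P_\tau(E_\tau)\le\mathbb Q_0(E_\tau)+o(1)$. Now (2) gives $\mathrm{succ}(r)\le4r/w+o(1)$. Take $r=\lfloor w/40\rfloor$ and condition the prior on the class. The success probability is at most $1/4$, which proves $r_{\rm seg}\gtrsim n$. ∎

### S3.3 The segmentwise bounds in Theorem 5

For the lower bounds we may remove the noise, since the seed can supply it.

*The prior.* Let $q=p+1$, and let $v=(v',v_q)$ be uniform on the unit sphere of $\mathbb R^q$. Given $v$, draw independent rows $g_i\sim N(0,I_q-vv^\top)$. Each row is a noiseless regression observation with

$$
\Sigma=I_p-v'v'^\top,\qquad\beta=-v'/v_q.
$$

Since $\Sigma_{11}=1-v_1^2$ and $\beta^\top\Sigma\beta=1-v_q^2$, the parameters belong to the class with probability at least $1-4/q$.

Set $z_i=g_i$ before the change and $z_i=\mathsf Tg_i$ after it. Here $\mathsf T(x,y)=(x,-y)$ in (a), and $\mathsf T(x,y)=(x,y+\sqrt\Delta\,x_1)$ in (b). For fixed $\tau$, observing $z_i$ is equivalent to observing $g_i$.

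*Revealing one row.* Suppose that $v$ is uniform on the sphere of a subspace $E$ of dimension $j\ge3$. The component of a new row $g$ in $E^\perp$ is an independent standard Gaussian. The component in $E$ has a chi-distributed length with $j-1$ degrees of freedom. Independently of that length, its direction and $v$ form a uniform orthonormal pair in $E$. Two facts follow.

- Given $g$, the vector $v$ is uniform on the sphere of $E\cap g^\perp$.
- The density of $g$ with respect to $N(0,I_q)$ is $c_j/\|P_Eg\|$, where $P_E$ projects onto $E$.

Jensen's inequality gives $c_j\le\sqrt j$. So the second moment of this density under $N(0,I_q)$ is at most $j/(j-2)$.

*Verification of Condition 2.* Let $w\le\eta n$. Given $S$, the vector $v$ is uniform on the sphere of a subspace $E$ of dimension $d=q-w$. Given also $A$, it is uniform on the sphere of a subspace $F\subset E$ of dimension $k_1=d-n_1\ge\eta n/2$. By rotation invariance, $F$ is uniformly distributed given $S$.

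Let $\mathcal Rh(F)$ be the average of a function $h$ over the unit sphere of $F$. We use the sharp inequality

$$
\|\mathcal Rh\|_{L^d}\le\|h\|_{L^{d/k}},\qquad0<k<d,
$$

where the norms refer to the uniform probability measures on the $k$-dimensional subspaces and on the sphere of $\mathbb R^d$ (Rubin, 2019, inequality (3.19)).

Let $\phi$ and $f$ be as in Condition 2. For $h\ge0$, Hölder's inequality gives

$$
\int fh\,d\Pi_{\tau,S}=\mathbb E\{\phi\,\mathcal Rh(F)\mid S\}\le\bar f^{\,1-1/d}\|h\|_{L^{d/k_1}}.
$$

By duality, $\|f/\bar f\|_{L^\rho}\le\bar f^{-1/d}$ for $\rho=d/(d-k_1)$. Jensen's inequality then yields

$$
\int\frac f{\bar f}\log\frac f{\bar f}\,d\Pi_{\tau,S}\le\frac\rho{\rho-1}\log\|f/\bar f\|_{L^\rho}\le\frac1{k_1}\log\frac1{\bar f}.
$$

The right block is treated identically, with $k_2=d-n_2\ge\eta n/2$. Thus Condition 2 holds with $\chi=2/(\eta n)$.

*The decoupled law.* Let $\Gamma_\tau$ be the law of the data when the $g_i$ are independent $N(0,I_q)$. Reveal the window first, and then each outer block separately.

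The density $d\widetilde{\mathbb P}_\tau/d\Gamma_\tau$ is a product of one-row densities, which are independent under $\Gamma_\tau$. The bounds $j/(j-2)$ telescope. So its second moment is at most $M^2$, where

$$
M=\frac{q(q-1)}{k(k-1)}\le C_\eta,\qquad k=\min(k_1,k_2).
$$

Put $\Gamma_*=\Gamma_{n_1+w}$. In (a), $\Gamma_\tau=\Gamma_*$. In (b), the second moment of $d\Gamma_\tau/d\Gamma_*$ is at most $(1-2\Delta)^{-w/2}\le2$, provided that $w\Delta\le1/4$. Applying Cauchy–Schwarz twice gives

$$
\widetilde{\mathbb P}_\tau(E_\tau)\le M\{2\Gamma_*(E_\tau)\}^{1/4}.
$$

*Conclusion.* By Theorem 2, (2) and concavity,

$$
\mathrm{succ}(r)\le2r/w+M(4r/w)^{1/4}+\sqrt{10w/(\eta n)}.
$$

Take $w=\lfloor cn\rfloor$ in (a) and $w=\lfloor c(n\wedge\Delta^{-1})\rfloor$ in (b), and put $r=\lfloor c'w\rfloor$. If $r=0$, the claimed lower bound is trivial. Otherwise, small $c$ and $c'$ make the right side at most $1/5$. It remains at most $1/4$ after the prior is conditioned on the class.

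For the matching upper bound in (b), the variables $x_{i1}y_i$ have bounded variance and a mean jump of at least $\sqrt\Delta/2$. After rescaling, the univariate case of (S3) gives $r_{\rm seg}\lesssim n\wedge\Delta^{-1}$. ∎

## S4 Proof of Corollary 1

Fix one criterion. If it resolves a block, its interior changepoint is the smallest minimizer of the two-segment loss on that block. This minimizer is a segmentwise estimator that depends only on the block.

The events that these $K$ minimizers succeed are independent, and each has probability at most $1/4$. By Hoeffding's inequality, at least $K/2$ of them occur with probability at most $e^{-K/8}$. A union bound over the criteria completes the proof. ∎
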